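# The Convergence Time of Sampled Nearest Neighbor Rendezvous with a Small Priority Zone

Claude

*Autonomous unpublished manuscript*

*Abstract* - This paper determines how group size enters the convergence time of the priority-zone, nearest-neighbor rendezvous protocol. The number $N$ of agents is fixed and the zone radius $\varepsilon$ tends to zero. At each sampling instant, every agent covers a fraction $h<1/2$ of the distance to its nearest neighbor outside its zone. If the agents start at independent uniform positions in a cube of any dimension, then with probability tending to one they gather within $S_N+o(1)$ times the time needed by two agents. Here $S_N$ is the mean word length of the binary Tunstall code with $N$ words and letter probability $\ln(1-h)/\ln(1-2h)$. For fixed $h$ it is of order $\ln N$. The constant is exact, since it is attained with probability bounded away from zero. Some starting positions must be excluded: a fixed configuration of six planar agents needs at least of order $\ln^2(1/\varepsilon)$ steps.

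Rendezvous control, nearest neighbor protocol, convergence time, minimum spanning tree, Tunstall code

List of Symbols:

- $N$, $M$: number of agents and dimension of the space
- $X_i$: position of agent $i$; $X=(X_1,\dots,X_N)$
- $\varepsilon$: radius of the priority zone; $\ell=\ln(1/\varepsilon)$
- $\pi(i)$, $d_i$: the agent pursued by $i$, and the distance to it
- $h$: fraction of that distance covered in one step
- $\alpha=-\ln(1-2h)$, $\beta=-\ln(1-h)$, $p=\beta/\alpha$, $q=1-p$
- $T$: first time at which the group has diameter at most $\varepsilon$
- $w_k$, $S_N$: ordered weights of binary words, and the sum of the first $N-1$
- $\kappa$: number of pairs of clusters that pursue each other
- $\mathcal T_n$: Tunstall tree with $n$ leaves

## I. Introduction

Agents that operate under severe communication limits may be able to track only one partner at a time. The closest agent is the natural choice, but a group that uses this rule usually breaks into small subgroups that never meet. Masoud [1] proposed a remedy. Each agent gives low priority to those within a distance $\varepsilon$ and pursues the closest agent beyond that distance. The time needed to enter a common zone is estimated in [1, eq. (31)] as
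$$\frac Ka\ln\frac D\varepsilon ,\qquad (1)$$
where $a$ is the gain and $D$ is the initial spread. The factor $K$ is left unknown. It comes from adding up the times needed to capture agents one after another, which suggests linear growth in $N$. This paper asks what the factor really is.

Running times of rendezvous laws have been studied mostly for agents that see everything within a fixed range. Martínez et al. [2] set up a complexity framework for such laws, and Degener et al. [3] obtained a tight quadratic bound for gathering with limited visibility. Pursuit of a single nearest neighbor without a zone was examined by Ceragioli et al. [4,5]. They described the pursuit graph and proved convergence to clusters for suitable notions of solution. The closest result on running time is due to Guerraoui and Maurer [6]. Their agents jump halfway to the nearest distinct position. With ordered tie-breaking, the worst-case gathering time is exactly $N-1$ steps. This is the case $h=1/2$, $\varepsilon=0$, in which two agents that pursue each other merge at once.

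For $h<1/2$ a merger takes many steps, and the other agents make progress in the meantime. The analysis below accounts exactly for this overlap, for fixed $N$, random initial positions and $\varepsilon\to0$. An upper bound is derived first, from a weighted sum of the logarithms of the edge lengths of a minimum spanning tree. This argument requires that agents which have met stay together. That can fail, and a volume argument shows that it rarely does. An open set of initial positions is then constructed on which, apart from a vanishing fraction, the bound is attained. The weights come from Tunstall's code [7,8]. The relation between nearest neighbors and spanning trees goes back to Borůvka [9].

## II. The sampled rendezvous protocol

The protocol of [1] is considered with one neighbor, a common gain $a$, and velocities held constant over a sampling period $\Delta$. With $h=a\Delta$,
$$X_i(t+1)=(1-h)X_i(t)+hX_{\pi(i)}(t),\qquad t=0,1,\dots\qquad (2)$$
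The *target* $\pi(i)$ is the nearest agent at distance greater than $\varepsilon$ from $i$. If there is none, it is the farthest agent. Ties go to the lowest index.

The convex hull of the group never grows, so the diameter stays at most $\varepsilon$ after time $T$. Convergence is then geometric. Indeed, if $R$ is the radius of the smallest enclosing ball, every target is at least $R$ away, and one step reduces $R^2$ by at least $h(1-h)R^2$. The quantity of interest is therefore $T$.

The distance between two agents that pursue each other is multiplied by $e^{-\alpha}$ in each step. The distance to a motionless target is multiplied by $e^{-\beta}$. Since $(1-h)^2>1-2h$, we have $p<1/2<q$.

Give a finite binary word the weight $q^{\#0}p^{\#1}$. List all words by decreasing weight, breaking ties lexicographically, and let $1=w_1\ge w_2\ge\cdots$ be their weights. Define
$$S_N=w_1+\dots+w_{N-1}.\qquad (3)$$
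The first $N-1$ words are the internal nodes of a binary tree $\mathcal T_N$ with $N$ leaves. This is the Tunstall tree, and $S_N$ is its mean word length.

**Proposition-1 (main result):** Fix $N\ge2$, $M\ge1$ and $h_0\in(0,1/2)$. Let the agents start at independent uniform points of $[0,1]^M$. There are constants $c,C>0$ such that the following hold for all sufficiently small $\varepsilon$ and all $h\in[\varepsilon^c,h_0]$.

(a) With probability at least $1-\varepsilon^c$, no agent leaves a zone it has entered, and
$$\alpha T\le S_N\,\ell+C\ln\ell .\qquad (4)$$

(b) With probability at least $1/C$,
$$\alpha T\ge S_N\,\ell-C .\qquad (5)$$

In particular, the result applies to every fixed $h\in(0,1/2)$. The elapsed time is $hT/a$. Hence the exact threshold for the factor in (1) to be valid with probability tending to one is
$$K=hS_N/\alpha .\qquad (6)$$

Part (a) is proved in section III and part (b) in section IV. Throughout, $\varepsilon$ is sufficiently small and $C$ denotes a constant that may change from line to line. Both depend only on $N$, $M$ and $h_0$. On $(0,h_0]$ we have $2h\le\alpha\le Ch$ and $p\ge p_0$ for some $p_0>0$. Put
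$$\gamma=3^{-N}/2,\qquad \rho=\varepsilon^{1-\gamma},\qquad \delta=\varepsilon^{\gamma p_0},\qquad c=\frac{\gamma p_0}{2N+2}.\qquad (7)$$
The same values also serve for groups of fewer than $N$ agents.

## III. Protocol Analysis

This section describes how clusters form and merge. It then bounds the time they need and the probability that a cluster fails to act as a unit.

### III.1- Clusters and couples

A configuration is *clustered* if $|X_i-X_j|\le\varepsilon$ is an equivalence relation. Its classes are called *clusters*. A clustered configuration is *regular* if it has only one cluster, or if the members of each cluster share a target.

In this section the run starts in the unit cube with all distances at least $\sqrt\varepsilon$. Let $t^*$ be the first time at which the configuration is irregular or has a single cluster. The run is called *regular* if it has such a start and ends with a single cluster, so that $t^*=T$.

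For $t<t^*$, a step multiplies each difference $X_i-X_j$ within a cluster by $1-h$. If $i$ and $k$ are in different clusters, then $d_i,d_k\le|X_i-X_k|$. Writing a prime for the next time, this gives
$$(1-2h)|X_i-X_k|\le|X_i'-X_k'|\le(1+2h)|X_i-X_k| .\qquad (8)$$

Order the pairs $\{i,j\}$ by length, then by $i+j$, and then in any fixed way. This order agrees with the tie rule. For a cluster $A$, let $e(A)$ be the first pair with exactly one end in $A$, and let $d_A=\min_{i\in A}d_i$ be its length. The other end of $e(A)$ is the target of $A$. If that end lies in $B$, then $e(B)$ is no later than $e(A)$.

Consequently, as in [4,5], every cycle of the pursuit graph consists of two clusters with $e(A)=e(B)$. Such a pair of clusters is called a *couple*. The two ends of $e(A)$ are its *leaders*, and their distance $g$ is its *gap*. The leaders pursue each other. Every other cluster is a *follower*. From a follower, a chain of targets leads to a couple, and $d_A$ does not increase along the chain.

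**Proposition-2:** For $t<t^*$:

(i) Two agents in different clusters that do not form a couple at time $t$ are at least $\rho$ apart at times $t$ and $t+1$.

(ii) Only couples can merge. Before $t^*$, a couple keeps its clusters and leaders until it merges. At most $N-1$ couples are formed, each with initial gap at least $\rho$.

(iii) Every cluster satisfies $\operatorname{diam}A\le\delta d_A$. The two clusters of a couple have diameters at most $\delta\max(\varepsilon,g)$ at both times $t$ and $t+1$, where $g$ is the current distance between the leaders.

**Proof:** Consider a couple that was formed at time $t_0$ with gap $g_0$ and has persisted until time $t$. The midpoint $m$ of its leaders is fixed, and $g'=(1-2h)g$. For an agent $k$ outside the couple, put
$$u=|X_k-m|-g/2 .$$
At time $t_0$, agent $k$ is at least $g_0$ from both leaders. Thus $u\ge(\sqrt3-1)g_0/2\ge g_0/3$. Since $d_k\le|X_k-m|+g/2$,
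$$u'\ge(1-h)|X_k-m|-\frac{hg}2-\frac{(1-2h)g}2=(1-h)u .\qquad (9)$$
Also $(1-h)^{t-t_0}=(g/g_0)^p\ge(\varepsilon/g_0)^p$. Every member of the couple is within $g/2+\varepsilon$ of $m$. Using $q>1/2$, the distance from $k$ to any member at time $t$ is therefore at least
$$\varepsilon\Big(\tfrac13\sqrt{g_0/\varepsilon}-1\Big).\qquad (10)$$

Let $j(t)$ count the couples formed up to time $t$, with $j(-1)=0$, and put $\gamma_j=3^{-j}/2$. We show by induction on time that couples persist, and that a couple formed at $t_0$ has $g_0\ge\varepsilon^{1-\gamma_{j(t_0-1)}}$. This is true at time zero.

Suppose it holds up to time $t$. Each existing couple has $j(t_0-1)\le j(t)-1$. For small $\varepsilon$, the quantity (10) is then at least $\varepsilon^{1-\gamma_{j(t)}}/(1-2h)$. The same lower bound holds for $d_A$ whenever $A$ is a follower, since $d_A$ is at least the distance from the last follower of its chain to a couple. By (8), all pairs in (i) are at least $\varepsilon^{1-\gamma_{j(t)}}$ apart at times $t$ and $t+1$.

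Thus only members of a couple can newly enter each other's zones. A couple that does not merge keeps its leaders, because its gap shrinks by the smallest factor permitted by (8). The leaders of a new couple were a pair of type (i) at time $t$, which gives the required bound on their gap. If $n\ge2$ clusters remain, the number of couples formed so far is at most $(N-n)+n/2\le N-1$. This completes the induction and proves (i) and (ii).

For a follower, (iii) follows from $d_A\ge\rho$. A cluster of a couple has diameter at most
$$\varepsilon(g/g_0)^p\le\varepsilon(g/\rho)^p\le\delta\varepsilon^qg^p\le\delta\max(\varepsilon,g).\qquad\blacksquare$$

A *stage* is a maximal interval of times before $t^*$ on which the clusters and couples do not change. There are at most $2N$ stages. In a stage $[t,t+s]$ some gap shrinks by $e^{-\alpha s}$ and stays above $\varepsilon$. Hence
$$\alpha s\le2\ell,\qquad \alpha t^*\le C\ell .\qquad (11)$$

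### III.2- Contraction of the spanning tree

**Proposition-3:** In a stage $[t,t+s]$, every agent satisfies
$$d_i(t+s)\le(1+2hs)^N(1-h)^s\,d_i(t).\qquad (12)$$

**Proof:** Rank the agents $j$ by the order of the pairs $\{j,\pi(j)\}$, with the two leaders of a couple in either order. Let $d_{(r)}$ be the distance at rank $r$, and let $d_{(0)}=0$. A leader has $d_j'\le(1-2h)d_j$. Any other agent ranks after its target and has $d_j'\le(1-h)d_j+hd_{\pi(j)}$. In both cases the agent of rank $r$ satisfies
$$d_j'\le(1-h)d_{(r)}+hd_{(r-1)} .$$

Put $z_k=\min(d_{(k)},d_i)$. We claim that
$$z_k'\le(1-h)z_k+hz_{k-1}.\qquad (13)$$
If $i$ has rank greater than $k$, the right side bounds the new distances of the first $k$ agents. Otherwise it bounds $d_i'$. Either fact gives (13).

Since $z_N=d_i$, iteration yields
$$d_i(t+s)\le d_i(t)\sum_{m<N}\binom sm h^m(1-h)^{s-m}.$$
This implies (12), because $h/(1-h)\le2h$. ∎

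Consider the minimum spanning tree (MST) of the agents for the above order of pairs. Two standard facts are used. The MST contains the first pair across every cut [9]. Also, its $k$-th longest edge is no longer than the $k$-th longest edge of any other spanning tree, for every $k$ [10].

Suppose there are $\kappa$ couples and $f$ followers, so that there are $n=2\kappa+f$ clusters. The MST has $N-n$ *short* edges, which span the clusters. It contains all the edges $e(A)$, namely $\kappa$ *couple* edges and $f$ *follower* edges. The remaining $\kappa-1$ edges are called *bridges*.

**Proposition-4:** For a stage $[t,t+s]$, there is a spanning tree at time $t+s$ whose edges correspond one-to-one to those of the MST at time $t$. Lengths are multiplied by at most the following factors:

| short | couple | follower | bridge |
|---|---|---|---|
| $e^{-\beta s}$ | $e^{-\alpha s}$ | $C\ell^Ne^{-\beta s}$ | $2N$ |

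The edges of the last three kinds still join different clusters.

**Proof:** Keep the short edges and the couple edges. Replace the edge of each follower $A$ by $e(A)$ at time $t+s$, and apply (11) and (12). The result is a spanning forest with one component for each couple.

Now take a bridge of length $b$ at time $t$. The chains of targets from its two ends lead to two different couples. All edges of these chains, including the two gaps, have length at most $b$. Together the chains visit at most $N$ clusters, each of diameter less than $b$. Hence the four leaders are within $2Nb$ of each other.

This remains true at time $t+s$, because two leaders stay on the segment that joined them. Replace the bridge by an edge between leaders of the two couples. The bridges connected the couples as a tree, so their replacements complete the forest to a spanning tree. ∎

### III.3- Convergence Time

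On a logarithmic scale, couple edges, follower edges and bridges shrink at the relative rates $1$, $p$ and $0$. The Tunstall weights guarantee progress whatever the order of these edges.

**Proposition-5:** Let $r_1,\dots,r_{n-1}$ consist, in any order, of $\kappa\ge1$ ones, $f$ copies of $p$ and $\kappa-1$ zeros. Then
$$\sum_{k=1}^{n-1}w_kr_k\ge1 .\qquad (14)$$

**Proof:** Let $v_k$ be the $k$-th word. If $r_k=0$, select the words $v_k0$ and $v_k1$. If $r_k=p$, select $v_k0$. This selects $2(\kappa-1)+f=n-2$ distinct nonempty words, of total weight $\sum_k(1-r_k)w_k$. That weight is at most $w_2+\dots+w_{n-1}$, which gives (14). ∎

Define
$$J=\prod_{t<t^*}(1-2h)^{\kappa(t)}(1-h)^{N-2\kappa(t)}.\qquad (15)$$

**Proposition-6:** We have $\alpha t^*\le S_N\ell+C\ln\ell$. Moreover, the product of the MST edge lengths at time $t^*$ is at most $\ell^CJ$.

**Proof:** Let $b_1\ge\dots\ge b_{N-1}$ be the MST edge lengths, and put
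$$\Phi=\sum_{k=1}^{N-1}w_k\max\{0,\ln(b_k/\varepsilon)\}.\qquad (16)$$
Then $\Phi\ge0$ and $\Phi(0)\le S_N\ell+C$.

Take a stage $[t,t+s]$. Let $x_1\ge\dots\ge x_{n-1}>0$ be the values of $\ln(\text{length}/\varepsilon)$ for the edges between clusters in the tree of proposition-4. Let $y_k$ be the values for the corresponding edges at time $t$. Then $y_k\ge x_k+\alpha sr_k-C\ln\ell$, with $r_k$ as in proposition-5. The rearrangement inequality and the minimality of the MST give
$$\Phi(t)\ge\sum w_ky_k\ge\sum w_kx_k+\alpha s-C\ln\ell\ge\Phi(t+s)+\alpha s-C\ln\ell .$$
In the single step that follows a stage, no distance more than doubles, so $\Phi$ increases by at most $C$. Summing over the stages proves the first claim.

For the second claim, note that the short and follower edges number $N-2\kappa$ in total. Over a stage, the product of the lengths is therefore multiplied by at most $\ell^C$ times the corresponding factors of (15). The remaining steps, at most $2N$ in number, cost only a constant. ∎

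### III.4- Probability of an irregular run

The approach is to show that $X(t^*)$ is spread almost evenly over the region allowed by proposition-6, and that irregular endings fill a very small part of that region.

**Proposition-7:** The map (2) is one-to-one on regular configurations that have a given partition into at least two clusters.

**Proof:** Suppose that $X$ and $\tilde X$ have the same image $Z$, and that $W=\{i:X_i\ne\tilde X_i\}$ is not empty. Let $d$ be the least of the numbers $d_i,\tilde d_i$ with $i\in W$. By symmetry, assume $d=d_i$, and let $j=\pi(i)$ in $X$.

If $j\in W$, then $d_j=d$ as well, and $i$ may be replaced by $j$. Repeating this, we may assume that either $j\notin W$, or $i$ and $j$ are the leaders of a couple of $X$. Put $r=|\tilde X_i-\tilde X_j|$. The partitions agree, so $r\ge\tilde d_i\ge d$ and $r\ge\tilde d_j$.

If $j\notin W$, then
$$r\le|\tilde X_i-Z_i|+|Z_i-X_j|=h\tilde d_i+(1-h)d\le r .$$
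If $i$ and $j$ are leaders, then
$$r\le|\tilde X_i-Z_i|+|Z_i-Z_j|+|Z_j-\tilde X_j|=h\tilde d_i+(1-2h)d+h\tilde d_j\le r .$$
In either case equality holds throughout. Thus $\tilde X_i-Z_i$ has length $hd$ and the direction of $X_i-X_j$. This means $\tilde X_i=X_i$, a contradiction. ∎

**Proposition-8:** If $X(t^*)$ is irregular, then at that time one of the following holds:
$$\big||X_i-X_j|-\varepsilon\big|\le4\delta\varepsilon\quad\text{for some }i\ne j,\qquad (17)$$
$$\operatorname{dist}(X_i,H_{kl})\le\delta|X_i-X_k|\quad\text{for some distinct }i,k,l.\qquad (18)$$
Here $H_{kl}$ is the perpendicular bisector of $X_k$ and $X_l$.

**Proof:** Suppose $X(t^*)$ is not clustered. By proposition-2(i), some couple of time $t^*-1$ then has one cross distance at most $\varepsilon$ and another above $\varepsilon$. By proposition-2(iii), $|g-\varepsilon|\le2\delta\max(\varepsilon,g)$. This gives (17) for the leaders.

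Otherwise, two members $i,j$ of a cluster $A$ have different targets $k,l$. The segment $X_iX_j$ then meets $H_{kl}$, so it suffices to show that $\operatorname{diam}A\le\delta|X_i-X_k|$. If $A$ belonged to a couple that did not merge, then $|X_i-X_k|\ge g>\varepsilon$ by (8), and proposition-2(iii) applies. In every other case $|X_i-X_k|\ge\rho$, by proposition-2(i). ∎

**Proposition-9:** For $h\in[\varepsilon^c,h_0]$, a run from independent uniform points of the cube is regular with probability at least $1-\varepsilon^c$.

**Proof:** Some initial distance is below $\sqrt\varepsilon$ with probability at most $C\sqrt\varepsilon$. Classify the other runs by their *history*, meaning $t^*$ together with the clusters and couples at all earlier times. By (11), there are at most $(C\ell/h)^{2N}$ histories.

Fix a history, which also fixes $J$. Let $E$ be the set of starts that have this history and an irregular ending.

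One step applies the matrix $(1-h)I+hP$ to each coordinate, where $P$ is the matrix of $\pi$. The only cycles of $\pi$ are the $\kappa$ pairs of leaders. The determinant is therefore $(1-2h)^\kappa(1-h)^{N-2\kappa}$. On $E$, the map $X(0)\mapsto X(t^*)$ has finitely many linear pieces, each with determinant $J^M$. It is one-to-one by proposition-7. Its image $E^*$ thus satisfies
$$\operatorname{vol}E^*=J^M\operatorname{vol}E .\qquad (19)$$

By (8) and (11), all distances in $E^*$ lie between $e^{-C\ell}$ and $\sqrt M$. Fix the labeled MST, with edge vectors $Y_e$. Fix also powers of two $\lambda_e$ such that $\lambda_e/2<|Y_e|\le\lambda_e$. There are at most $\ell^C$ such choices. The change of variables from $X$ to $(X_1,(Y_e))$ preserves volume. By proposition-6, each region
$$X_1\in[0,1]^M,\qquad |Y_e|\le\lambda_e\ \text{ for all }e\qquad (20)$$
that arises in this way has volume at most $\ell^CJ^M$.

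We show that each condition (17) or (18) holds on at most a fraction $C\delta$ of the region (20). In the subtree spanned by the two or three agents concerned, choose an edge $e$ with the largest scale $\lambda=\lambda_e$. Their mutual distances are at most $N\lambda$. Hold all variables except $Y_e$ fixed.

1. Under (17), we have $\varepsilon\le2N\lambda$. So $Y_e$ lies in a spherical shell of radius at most $C\lambda$ and thickness at most $C\delta\lambda$.
2. Under (18), suppose $e$ is not on the path from $k$ to $l$. Changing $Y_e$ translates $X_i$ relative to $H_{kl}$. So $Y_e$ lies in a slab of width at most $2N\delta\lambda$.
3. Under (18), suppose $e$ is on that path. The distances $|X_i-X_k|$ and $|X_i-X_l|$ differ by at most $2N\delta\lambda$, and exactly one of them depends on $Y_e$. So $Y_e$ lies in a shell as in case 1.

Each case leaves a volume at most $C\delta\lambda^M$ within the ball $|Y_e|\le\lambda$, as required.

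Hence $\operatorname{vol}E^*\le\ell^CJ^M\delta$, and (19) gives $\operatorname{vol}E\le\ell^C\delta$. Summing over histories, the probability of failure is at most
$$C\sqrt\varepsilon+\ell^Ch^{-2N}\delta\le C\sqrt\varepsilon+\ell^C\varepsilon^{2c}\le\varepsilon^c.\qquad\blacksquare$$

In a regular run, clusters never split and $T=t^*$. Propositions 6 and 9 therefore prove proposition-1(a).

## IV. Configurations that attain the bound

The slow groups are placed close to a line, with a hierarchy of spacings that copies $\mathcal T_N$. The main task is to show that the clusters merge in the order prescribed by the tree.

### IV.1- The arrangement

Draw the letter 0 as a left branch. Adding a common prefix preserves the order of words, so every subtree of $\mathcal T_n$ is again a Tunstall tree.

Let $n_0$ and $n_1$ count the leaves of the left and right subtrees. If $n_0\ge2$, let $n_{01}$ count the leaves of the right subtree of the left subtree. For every word $v$, the weights of $0v$, $1v$ and $01v$ decrease in this order. Therefore
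$$n_{01}\le n_1\le n_0,\qquad S_n=1+qS_{n_0}+pS_{n_1},\qquad S_1=0 .\qquad (21)$$

Assign agents $1,\dots,n$ to the leaves from left to right. *Link* $j$ is the vector $Y_j=X_{j+1}-X_j$, and $\xi_j$ is its first coordinate. The link belongs to the lowest common ancestor of leaves $j$ and $j+1$. This matches links one-to-one with internal nodes. Let $m_j$ be the number of leaves below that ancestor.

For a large constant $\Lambda$, put $\sigma=\Lambda^{-N-1}$. Let $U_n$ be the open set given by
$$|Y_j|<\sqrt2\,\xi_j,\qquad \sigma\Lambda^{m_j}<\xi_j<2\sigma\Lambda^{m_j},\qquad j<n .\qquad (22)$$
The agents below any node form a configuration of the same kind.

Suppose a cluster is the leaf set of a node other than the root. The link of the parent node is called its *inner* link. The link on its other side, if there is one, is its *outer* link. A regular run *follows the tree with margin* $\mu\ge2$ if, at all times before $T$:

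- every link lies in the cone $|Y_j|<\sqrt2\,\xi_j$;
- every cluster is the leaf set of a node;
- every cluster with an outer link has $\xi_{\rm outer}\ge\mu\,\xi_{\rm inner}$.

Suppose these conditions hold at some time. Vectors in the cone have positive inner products, so distances increase along the line of agents. The member of a cluster next to the inner link therefore pursues the agent across that link. By regularity, the whole cluster does so.

The link of a couple is then multiplied by $1-2h$. For every other link, $\pi(j)\le\pi(j+1)$ and
$$Y_j'=(1-h)Y_j+h\sum_{\pi(j)\le k<\pi(j+1)}Y_k .\qquad (23)$$
Thus the links evolve by a nonnegative matrix that depends only on the partition into clusters, and the cone condition is preserved. Each $\xi_j$ changes by a factor in $[1-2h,1+3h]$. For the upper limit, note that each end of a link between clusters moves by at most $h|Y_j|$.

### IV.2- Comparison of two runs

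**Proposition-10:** Let $n\le N$. Two regular runs from $U_n$ that follow the tree satisfy $\alpha|T-\tilde T|\le C_0$, where $C_0$ does not depend on $\Lambda$.

**Proof:** Up to time $\min(T,\tilde T)$, put $\nu=\max_j|\ln(\xi_j/\tilde\xi_j)|$. Initially $\nu\le\ln2$. A step in which the two partitions agree does not increase $\nu$, since the same nonnegative matrix acts in both runs. Any other step increases $\nu$ by at most $4\alpha$.

Call a link *closed* if its length is at most $\varepsilon$. Closed links stay closed, and the partitions differ only while some link is closed in just one run. List the links by the time at which they first close in either run. Let $\nu_k$ be the value of $\nu$ at the $k$-th such time.

At that time the same link has length at most $\sqrt2e^{\nu_k}\varepsilon$ in the other run. If this is below $\rho$, the link is either closed or the link of a couple, by proposition-2(i). It then closes within $(\nu_k+1)/\alpha+1$ steps. Inductively,
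$$\nu_{k+1}\le\ln2+4\sum_{i\le k}(\nu_i+1+\alpha).$$
All the $\nu_k$ are thus bounded in terms of $N$ and $h_0$, and the comparison with $\rho$ is valid for small $\varepsilon$. Every link therefore closes in the two runs at times at most $C_0/\alpha$ apart. The last closing times are $T$ and $\tilde T$. ∎

### IV.3- The lower bound

**Proposition-11:** Let $\Lambda$ be a sufficiently large constant, let $n\le N$, and let $X(0)\in U_n$ lie in the cube. Suppose that for every node, including the root, the agents below it make a regular run when they operate on their own. Then the run follows the tree, and
$$\alpha T\ge S_n\ln(\sigma/\varepsilon).\qquad (24)$$

**Proof:** Put $\mu_n=\Lambda/(2^nNe^{2C_0})$. Choose $\Lambda\ge12N$ so that $\mu_N\ge2$. We prove the statement, with margin $\mu_n$, by induction on $n$. The case $n=1$ is trivial.

Let $A$ and $B$ be the left and right blocks of agents, and let $B_1$ be the right block of $A$. Let $\tau_A,\tau_B,\tau_{B_1}$ be their convergence times on their own, with $\tau_{B_1}=0$ if $A$ is a single agent. We first show that
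$$\alpha(\tau_{B_1}-\tau_B)\le C_0,\qquad\alpha(\tau_B-\tau_A)\le C_0 .\qquad (25)$$
By (21), $|B_1|\le|B|\le|A|$. For blocks of equal size, proposition-10 applies. For blocks of different sizes, the values of $S$ differ by at least $2^{-N}$. Proposition-6 for the smaller block and (24) for the larger then show that the smaller one finishes first. This proves (25).

Define
$$t_1=\min(\tau_A,\tau_B),\qquad t_2=\max(\tau_B,\tau_{B_1}),\qquad t_3=\max(\tau_A,\tau_B).$$
Then $0\le\alpha(t_2-t_1)\le2C_0$. Let $\xi$ be the first coordinate of the root link. We show by induction on $t<t_3$ that
$$\xi\ge\mu_n\,\xi_{\rm inner}\qquad (26)$$
for each cluster that is next to the root link and lies in an unfinished block.

While (26) holds, $\xi>\varepsilon$, so no cluster meets both blocks. The other margin conditions are inherited from the blocks. Each unfinished block therefore takes its next step exactly as it would on its own.

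*Times up to $t_2$.* Until $t_1$, the two ends of the root link move apart in the first coordinate. After that, $\xi$ shrinks by at most $e^{-\alpha}$ per step. So $\xi\ge\sigma\Lambda^ne^{-2C_0}$ up to $t_2$. The width of an unfinished block in the first coordinate never exceeds its initial value, which is at most $2N\sigma\Lambda^{n-1}$. This gives (26).

*Times from $t_2$ to $t_3$.* Now $B$ and $B_1$ are clusters and $A$ is unfinished. Inequality (26) reads $\xi\ge\mu_n\xi_A$, where $\xi_A$ belongs to the root link of $A$. By (23),
$$\xi'\ge(1-h)\xi+h\xi_A .$$
If the cluster to the left of $B_1$ pursues $B_1$, then $\xi_A'=(1-2h)\xi_A$. Otherwise, the inner link of that cluster has first coordinate at most $\xi_A/\mu_{n-1}$. Its diameter obeys the same bound, by proposition-2(iii). In both cases
$$\xi_A'\le(1-h)\xi_A+2h\xi_A/\mu_{n-1}.$$
Since $\mu_{n-1}=2\mu_n$, the inequality $\xi\ge\mu_n\xi_A$ implies $\xi'\ge\mu_n\xi_A'$. This proves (26).

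From $t_3$ until $T$ the only clusters are $A$ and $B$. The run therefore follows the tree.

The coordinate $\xi$ does not decrease before $t_1$. It shrinks by at most $e^{-\beta}$ per step until $t_3$, and by at most $e^{-\alpha}$ per step until $T$. Hence
$$\varepsilon\ge\sigma e^{-\beta(t_3-t_1)-\alpha(T-t_3)}.$$
Using $q>p$, the induction hypothesis and (21),
$$\alpha T\ge\ln\frac\sigma\varepsilon+\alpha(qt_3+pt_1)\ge\ln\frac\sigma\varepsilon+\alpha(q\tau_A+p\tau_B)\ge S_n\ln\frac\sigma\varepsilon.\qquad\blacksquare$$

In $U_N$ the links have total length below $1/4$, so $U_N$ contains a positive volume of configurations in the cube. Only finitely many trees occur as $h$ varies, so this volume is bounded below uniformly. By proposition-9, the regularity assumption of proposition-11 fails with probability at most $N\varepsilon^c$. This proves proposition-1(b).

## V. Worked Examples

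### V.1- Size of the constant

Let $H=-p\ln p-q\ln q$. The classical estimate for Tunstall codes [7,8] is
$$\frac{\ln(Np)}H\le S_N\le\frac{\ln N}H .\qquad (27)$$
To see this, note that splitting a leaf of weight $w$ adds $wH$ to the entropy of the leaf weights. That entropy is therefore $HS_N$. It is at most $\ln N$. It is at least $\ln(Np)$, because all leaf weights lie in $[pw_{N-1},w_{N-1}]$ and so none exceeds $1/(Np)$.

Table-1 lists values computed from (3).

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $h\to0$ | 1 | 1.5 | 2 | 2.25 | 2.5 | 2.75 | 3 |
| $h=0.25$ | 1 | 1.58 | 2 | 2.34 | 2.58 | 2.83 | 3.03 |
| $h=0.45$ | 1 | 1.74 | 2.29 | 2.69 | 2.99 | 3.25 | 3.48 |
| $h\to1/2$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |

Table-1: $S_N$ versus $N$ and $h$.

Proposition-1 allows the sampling to become finer as $\varepsilon\to0$, provided $h\ge\varepsilon^c$. In that limit $p\to1/2$, and (6) becomes
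$$K=\frac12\Big(m-1+\frac N{2^m}\Big),\qquad m=\lfloor\log_2N\rfloor .\qquad (28)$$
For 200 agents this is about 3.78. At the other extreme, $S_N\to N-1$ as $h\to1/2$, which matches the number of steps found in [6].

### V.2- A group that repeatedly splits

The exceptional set in proposition-1(a) cannot be removed, even by enlarging the constant.

**Proposition-12:** For every fixed $h\in(0,1/2)$ there is a configuration of six agents in the plane, independent of $\varepsilon$, for which
$$\alpha T\ge\frac{\ln^2(s_0/\varepsilon)}{2\ln(1/r)}\qquad\text{for all }\varepsilon<s_0 .\qquad (29)$$
Here $r=\min(h,1-2h)$ and $s_0$ is the smallest initial distance.

**Proof:** Place the agents at the corners of an equiangular hexagon with alternating sides $x$ and $y$. All diagonals are longer than both sides. Suppose $x\ne y$ and $\max(x,y)>\varepsilon$. If the shorter side exceeds $\varepsilon$, all agents pursue across it. Otherwise they pursue across the longer side.

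Pursuit across $x$ produces a hexagon of the same kind, with
$$(x,y)\mapsto\big((1-2h)x,\;y+hx\big).$$
Pursuit across $y$ is symmetric. Both maps are linear and invertible. Thus only countably many initial ratios can reach $x=y$ under some finite sequence of them. Choose any other ratio.

Consider a round that begins with both sides at least $s>\varepsilon$. The shorter side needs at least $\ln(s/\varepsilon)/\alpha$ steps to fall to $\varepsilon$ or below. Meanwhile the longer side grows. The next step is taken across the longer side and leaves both sides at least $rs$. Therefore
$$\alpha T\ge\sum_{k\ge0}\max\{0,\ln(s_0r^k/\varepsilon)\}.$$
Comparison with an integral gives (29). ∎

## VI. Conclusions

The factor in the convergence time of the sampled, single-neighbor, priority-zone protocol has been determined for a fixed group, uniform random initial positions and a vanishing zone. In units of the two-agent time it is a Tunstall code length. For fixed $h<1/2$ it grows logarithmically with the number of agents. The bound holds with probability tending to one and is attained with probability bounded away from zero. Special configurations can split repeatedly and exceed every bound linear in $\ln(1/\varepsilon)$.

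The error terms, the required smallness of $\varepsilon$ and the probability of attaining the bound all depend on $N$. The results therefore do not cover a group whose size grows while the zone stays fixed. Nor do they cover the unsampled differential equation or agents that track several neighbors.
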